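# A One-Example Proof of Convergence for Regression Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zemel and Pitassi showed that the training error of their boosting algorithm for regression is at most the product of the errors of its hypotheses. Bounds of this kind are normally proved by estimating an exponential cost summed over the training set. We give a proof that follows one well-chosen example and needs one line of calculation. It also applies when the combination coefficients are set by line search. The ingredients are classical, and the simplification lies in how they are arranged. The proof uses two elementary inequalities, and we show that each can be recovered from the theorem itself.

Keywords: boosting, regression, training error, pigeonhole principle

## 1 Introduction

Boosting builds an accurate predictor out of several rough ones (Schapire, 1990). In adaptive methods such as AdaBoost (Freund & Schapire, 1997), each *hypothesis* is trained on a distribution that favors the examples its predecessors handled badly. The basic guarantee bounds the training error of the combined output by a product, with one factor for each stage.

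Zemel and Pitassi (2000) obtained such a guarantee for *regression*. Their factors are defined as averages over the whole training set. However, each factor is also the constant that normalizes the next distribution, so it can be read off from the change in probability of any single example. We are free to choose the example, and the right choice gives the theorem at once.

We begin by reviewing the existing proofs and the ideas we borrow. We then state the algorithm, followed by the theorem and its proof. Lastly we test the bound on extreme cases, to see how much room is left for improvement.

## 2 A Brief Summary of Earlier Proofs

Zemel and Pitassi adapt the argument of Freund and Schapire (1997). They work with unnormalized weights, and show that the total weight telescopes to the product of the errors. They then expand an individual weight, split its exponent into the variance of the hypotheses and the error of their mean, and discard the variance. Summing over the incorrect examples and comparing with the total completes the proof.

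The simplest earlier argument we know is the one Schapire and Singer (1999) gave for classification. It has three steps:

1. Unroll the update rule to obtain a formula for the final distribution.
2. Bound the error indicator of every example by an exponential cost.
3. Sum these costs, and evaluate the sum using the formula from step 1.

Analyses of boosting with medians follow the same plan (Kégl, 2003; Qian & Ge, 2026). It carries over to the present setting once one adds that a mean of squares is at least the square of the mean, a fact Breiman (1996) used to justify averaging regressors.

Our proof keeps this fact, and keeps step 1 for one example only. It replaces steps 2 and 3 by a pigeonhole choice of that example. The underlying intuition is well known: incorrect examples end up heavy, so there cannot be many of them (see Boyd-Graber's lecture slides, adapted from Schapire's). Following one weight through all stages is familiar from on-line learning (Littlestone & Warmuth, 1994). Reading a normalizing constant off a single point is a standard use of Bayes' rule (Chib, 1995).

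## 3 An Algorithm for Boosting Regression Problems

Fix training examples $(\mathbf{x}^1,y^1),\ldots,(\mathbf{x}^n,y^n)$ with real targets, and a threshold $\tau>0$. Write $r_t^i=f_t(\mathbf{x}^i)-y^i$ for the residual of hypothesis $f_t$ on example $i$.

**Zemel–Pitassi Algorithm (unit coefficients)**

1. Start from the uniform distribution $p_1^i=1/n$.
2. For $t=1,\ldots,T$:
   - Obtain $f_t$ from the weak learner, run on $p_t$. Its error is
   $$\epsilon_t=\sum_{i=1}^n p_t^i\exp[(r_t^i)^2-\tau].$$
   - Reweight and normalize:
   $$p_{t+1}^i=p_t^i\exp[(r_t^i)^2-\tau]\,/\,\epsilon_t. \tag{3.1}$$
3. Output $\widehat y=\frac1T\sum_t f_t(\mathbf{x})$.

The original description multiplies unnormalized weights by the same exponential factors and then normalizes, which gives the same distributions. It also accepts a hypothesis only if $\epsilon_t<1$, but the theorem does not need this test. Unit coefficients are the setting of the theorem we reprove. We treat general coefficients after the proof.

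## 4 Proof of Convergence

Call example $i$ *incorrect* if $(\widehat y^i-y^i)^2>\tau$, where $\widehat y^i$ is the output on $\mathbf{x}^i$.

**Theorem** (Zemel & Pitassi): *For any hypotheses $f_1,\ldots,f_T$, the fraction $\epsilon$ of incorrect training examples satisfies*

$$\epsilon\le\prod_{t=1}^T\epsilon_t .$$

**Proof:** Suppose $k\ge1$ examples are incorrect, the case $k=0$ being trivial. Their final probabilities add up to at most 1, so one of them, $i$, has $p_{T+1}^i\le 1/k$. Its residuals have mean $\widehat y^i-y^i$, so their mean square is at least $(\widehat y^i-y^i)^2>\tau$. Solving (3.1) for $\epsilon_t$ and multiplying over $t$ gives

$$\prod_{t=1}^T\epsilon_t=\frac{p_1^i}{p_{T+1}^i}\,\exp\Big(\sum_{t=1}^T[(r_t^i)^2-\tau]\Big)>\frac{1/n}{1/k}=\epsilon. \qquad\blacksquare$$

Nothing was assumed about the size of the $\epsilon_t$. They are positive, so the inequality is strict even when $k=0$. In particular, if every $\epsilon_t\le\Delta<1$, then $\epsilon<\Delta^T$.

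The full algorithm attaches a *combination coefficient* $c_t$ to each hypothesis. Put

$$Z_t(c)=\sum_{i=1}^n p_t^i\exp\big(c[(r_t^i)^2-\tau]\big),$$

so that $\epsilon_t=Z_t(1)$. The update and the output become

$$p_{t+1}^i=\frac{p_t^i\exp(c_t[(r_t^i)^2-\tau])}{Z_t(c_t)},\qquad \widehat y=\frac{\sum_t c_tf_t(\mathbf{x})}{\sum_t c_t}.$$

The coefficient $c_t$ is found by a line search on the objective $J_t=\frac1n\sum_i\exp(\sum_{s\le t}c_s[(r_s^i)^2-\tau])$. Since $J_t=J_{t-1}Z_t(c_t)$, with $J_0=1$, this is a line search on $Z_t$.

**Extension:** *If all $c_t>0$, then $\epsilon\le\prod_t Z_t(c_t)$. Moreover, if at each stage $\epsilon_t<1$ and the line search returns any real $c_t$ with $Z_t(c_t)\le Z_t(1)$, then $\epsilon\le\prod_t\epsilon_t$.*

**Proof:** Choose $k$ and $i$ as before. Taking means with weights proportional to $c_t$ gives $\sum_t c_t[(r_t^i)^2-\tau]>0$, and hence

$$\prod_t Z_t(c_t)=\frac{p_1^i}{p_{T+1}^i}\,\exp\Big(\sum_t c_t[(r_t^i)^2-\tau]\Big)>\frac kn .$$

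For the second claim it remains to check that $c_t>0$. Otherwise $0$ lies in $[c_t,1]$, and convexity of $Z_t$ gives the contradiction $1=Z_t(0)\le\max\{Z_t(c_t),Z_t(1)\}=\epsilon_t<1$. $\blacksquare$

We claim no priority for this extension, which is the regression counterpart of Schapire and Singer's bound. As we recall it, the proceedings version of Zemel and Pitassi's paper also has a bound for coefficients in $[0,1]$, under a modified objective.

## 5 Tests of the Bound on Extreme Cases

The proof of the theorem used two inequalities: the comparison of a mean square with a squared mean, and the pigeonhole bound. Both follow directly from special cases of the theorem, so any other proof establishes them as well. A third case shows that the bound is tight. All coefficients in this section equal 1.

*One example.* Take $n=1$, with arbitrary residuals $r_1,\ldots,r_T$ of mean $\bar r\ne0$. The theorem says that $\frac1T\sum_t r_t^2\ge\tau$ whenever $0<\tau<\bar r^2$. Letting $\tau$ increase to $\bar r^2$ recovers the first inequality.

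*One stage.* Take $T=1$, and put $a_i=\exp[(r_1^i)^2]$ and $\lambda=e^\tau$. The theorem says that at most $\sum_i a_i/\lambda$ of the $a_i$ exceed $\lambda$. After a common rescaling, the $a_i$ and $\lambda$ can be any positive numbers, so this is Markov's inequality for a finite list. It contains the pigeonhole bound. Indeed, if $k$ entries of a positive probability vector all exceeded $1/k$, they would all exceed some $\lambda>1/k$, giving $k\le1/\lambda<k$.

*Near equality.* Fix $1\le k<n$ and $\delta>0$. Let all hypotheses have residual $\sqrt{\tau+\delta}$ on the same $k$ examples, and residual $0$ on the others. Then $\epsilon=k/n$, while

$$\prod_t\epsilon_t=\frac kn\,e^{T\delta}+\Big(1-\frac kn\Big)e^{-T\tau}.$$

At $\delta=0$ each $\epsilon_t$ is an average of $1$ and $e^{-\tau}$ with positive weights. So for fixed $T$ and small $\delta$, every hypothesis passes the test $\epsilon_t<1$. Letting $\delta\to0$ and then $T\to\infty$ sends the product to $\epsilon$. Thus the bound cannot be multiplied by any constant smaller than 1, even for accepted hypotheses.

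## 6 Conclusion

We have proved the Zemel–Pitassi theorem at full strength by following one incorrect example of small final probability. The argument dispenses with the unnormalized weights, the recursion for their total, and the variance decomposition of the original proof. It also dispenses with the bound on the error indicator and the summation of costs in the Schapire–Singer argument.

The second saving is modest. That argument was already short, and ours rests on the same multiplicative update, so we offer a leaner proof and not a new principle. What remains is one cancelling product and two inequalities that the theorem itself implies.

## References

[1] Boyd-Graber, J. (undated). Boosting: Theory. Lecture slides for CMSC 726, University of Maryland, adapted from R. E. Schapire.

[2] Breiman, L. (1996). Bagging predictors. *Machine Learning, 24*, 123–140.

[3] Chib, S. (1995). Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association, 90*, 1313–1321.

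[4] Freund, Y. & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

[5] Kégl, B. (2003). Robust regression by boosting the median. In *Proceedings of the 16th Annual Conference on Learning Theory*.

[6] Littlestone, N. & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation, 108*, 212–261.

[7] Qian, J. & Ge, S. (2026). $(\alpha,\beta)$-Stability for boosting vector-valued prediction. arXiv:2602.18866.

[8] Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning, 5*, 197–227.

[9] Schapire, R. E. & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning, 37*, 297–336.

[10] Zemel, R. S. & Pitassi, T. (2000). A gradient-based boosting algorithm for regression problems. Proceedings version in *Advances in Neural Information Processing Systems 13*. We follow the version whose objective is the $J_t$ of Section 4 and whose theorem is stated for $c_t=1$.
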